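# Tight Regret Bounds of Bandits on Algebraic Action Spaces using Secant Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider linear bandits whose changing arm sets lie in a known, polynomially parametrized action space in $\mathbb R^D$, such as the rank-one matrices of the bilinear bandit. The argument of Jang et al. (2021) gives regret $\tilde O(\sqrt{kDT})$ when this space has dimension $k$. In this paper, we find the exact rate behind this estimate and show where it stops being valid. First, for every action space of bounded degree and dimension at least four, the minimax regret with obliviously chosen arm sets is $\Theta(\kappa\sqrt{T\log T})$ for large $T$. Here $\kappa=\sum_j s_j/\sqrt j$, and $s_j$ is the dimension gained when passing from sums of $j-1$ actions to sums of $j$ actions. The constants depend only on the degree, and $\kappa$ can be polynomially smaller than $\sqrt{kD}$. Second, no algorithm attains even $\tilde O(\sqrt{kDT})$ in general when the arm sets are chosen adaptively. On a known action space of dimension at most three, the regret can be $\tilde\Omega(D^{2/3}\sqrt T)$.

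## 1. Introduction

Many decision problems have few controls and many parameters. Suppose that a platform pairs workers with jobs, and every attribute of a worker interacts with every attribute of a job. A pair is then described by two short vectors, while the unknown parameter is a whole matrix. Teams, partially known interactions and higher-order effects lead to models of the same kind. In each of them, the features are polynomials of the controls, and the available choices change from day to day.

We study these models as linear bandits on an action space $\mathcal U\subset\mathbb R^D$ that is the image of a polynomial map. In round $t$, the learner selects $a_t$ from an arm set $\mathcal A_t\subset\mathcal U$ and observes
$$y_t=\langle a_t,\theta\rangle+\eta_t .$$

Jang et al. (2021) recognized that the low dimension of $\mathcal U$ is useful even when $\theta$ has no structure. Discretizing a $k$-dimensional space and running a finite armed algorithm gives regret $\tilde O(\sqrt{kDT})$. For bilinear bandits this is $\tilde O(\sqrt{d_1d_2dT})$ with $d=\max(d_1,d_2)$, which refuted a conjecture of Jun et al. (2019).

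Their work leaves two questions. The first is whether the dimension is the right measure of an action space, since no matching lower bound was given. The second concerns their use of fixed design confidence bounds, which require the arm sets to be independent of past noise. They observed that known adaptive design techniques do not benefit from the dimension of the action space, and asked for frameworks that do.

*Table 1. Summary of results. The first three rows concern bounded degree, $k\ge4$ and large $T$. The middle column follows by discretization from Jang et al. (2021) for oblivious arm sets and from Jin (2026) for adaptive ones.*

| Action space | Earlier upper bound | This paper |
|---|---|---|
| General, oblivious | $\tilde O(\sqrt{kDT})$ | $\Theta(\kappa\sqrt{T\log T})$ |
| Bilinear, oblivious | $\tilde O(\sqrt{d_1d_2dT})$ | $\Theta(\sqrt{d_1d_2dT\log T})$ |
| Multilinear with known support, oblivious | $\tilde O(\sqrt{kDT})$ | $\Theta(\sum_v\sqrt{\deg v}\,\sqrt{T\log T})$ |
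| Rank-one tensors of order $p$, adaptive | $\tilde O(d^{(3p+1)/4}\sqrt T)$ | $\tilde\Omega(d^{2p/3}\sqrt T)$ |
| A space with $k\le3$, adaptive | $\tilde O(D^{3/4}\sqrt T)$ | $\tilde\Omega(D^{2/3}\sqrt T)$ |

We make two contributions.

- We determine the minimax regret with oblivious arm sets up to a factor that depends only on the degree (Theorems 4.4 and 5.1). It is governed by the secant dimensions of $\mathcal U$, which are ranks of Jacobian matrices at generic points.
- We prove that adaptive arm sets can be polynomially harder, although the action space is known in advance and has low dimension (Theorem 6.1). Hence no analysis that also covers adaptive arm sets, as the usual adaptive design analyses do, can give $\tilde O(\sqrt{kDT})$ on all action spaces.

The second result is a separation, and we do not determine the exact adaptive rate.

Section 2 reviews earlier work, and Section 3 defines the problem. Section 4 gives the algorithm, and Section 5 proves that it is optimal. Section 6 treats adaptive arm sets, and Section 7 lists open questions.

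## 2. Related works

Jun et al. (2019) introduced low-rank bilinear bandits. For Euclidean balls and low-rank parameters, Lattimore & Hao (2021) and Huang et al. (2021) obtained rates below $d^{3/2}\sqrt T$ by adaptive exploration. These results concern one fixed arm set and a structured parameter. We allow changing arm sets and arbitrary parameters.

Wagenmaker et al. (2021) bounded the regret on a fixed arm set by a Gaussian width, and showed that union bounds can be polynomially loose. Maiti et al. (2026) proved that such a width characterizes non-adaptive best arm identification, with adaptive lower bounds for several particular sets. Our characterization is a closed formula and has no logarithmic gap in $D$ or $T$.

Our algorithm uses the levels of Auer (2002) and Chu et al. (2011). Letting failure probabilities depend on the level goes back to Auer & Ortner (2010). The preprint arXiv:2612.23457 charges regret to the first failed phase to obtain $O(D\sqrt T)$ on a fixed arm set. Li et al. (2019) discovered that changing arm sets cost an additional $\sqrt{\log T}$, and we borrow their idea of reusing a parameter at many scales. Secant dimensions are classical (Zak, 1993). Lemma B.1 is a version of the isotropic position theorems of Barthe (1998), Forster (2002) and Dvir & Hu (2016).

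For adaptive designs, Lattimore (2023) proved that least squares can be badly biased in a fixed direction. The closest work to Section 6 is Jin (2026), who showed that adaptive arm sets of polynomial size have minimax regret $\tilde\Theta(D^{3/4}\sqrt T)$. That construction draws new high-dimensional Gaussian vectors as arms, so it does not stay in a known low-dimensional action space. We use its idea of correlating each block of arms with the posterior error. We combine this with nearly orthogonal features, as in the misspecification lower bounds of Du et al. (2020) and Lattimore et al. (2020).

## 3. Problem definition

Let $\phi:\mathbb R^n\to\mathbb R^D$ be a nonconstant polynomial map of degree at most $q$. Let $\Omega\subset\mathbb R^n$ be compact with nonempty interior. The action space $\mathcal U=\phi(\Omega)$ is known to the learner, and we assume that it spans $\mathbb R^D$.

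A parameter $\theta$ is *admissible* if $|\langle a,\theta\rangle|\le1$ on $\mathcal U$. The problem is invariant under linear changes of coordinates. By John's theorem, we may therefore assume that $\mathcal U$ lies in the unit ball and that admissible parameters satisfy $\|\theta\|\le\sqrt D$.

In round $t$ the learner sees a nonempty compact set $\mathcal A_t\subset\mathcal U$, plays $a_t\in\mathcal A_t$, and observes $y_t$. The noises $\eta_t$ are independent standard Gaussians. The regret is
$$R_T=\sum_{t=1}^T\max_{a\in\mathcal A_t}\langle a-a_t,\theta\rangle .$$

Arm sets are *oblivious* if they are fixed together with $\theta$ before play. They are *adaptive* if $\mathcal A_t$ may be a randomized function of $\theta$ and the past. We write $\mathfrak R_T^{\rm ob}$ and $\mathfrak R_T^{\rm ad}$ for the corresponding minimax expected regrets over admissible parameters.

**Secant dimensions.** Let $\mathcal T(x)$ be the column space of the Jacobian $\phi'(x)$. With $\sigma_0=0$, define
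$$\sigma_j=\max_{x_1,\dots,x_j}\dim\big(\mathcal T(x_1)+\dots+\mathcal T(x_j)\big),\qquad s_j=\sigma_j-\sigma_{j-1},\qquad \kappa=\sum_{j\ge1}\frac{s_j}{\sqrt j}.$$
Thus $\sigma_j$ is the dimension of the $j$-fold sum $\mathcal U+\dots+\mathcal U$, and $k=s_1$ is the dimension of $\mathcal U$.

Call a tuple of points *generic* if every subtuple attains the corresponding maximum. The other tuples lie in a proper algebraic subset. For generic $\bar x_1,\dots,\bar x_D$, put $F_j=\mathcal T(\bar x_1)+\dots+\mathcal T(\bar x_j)$ and $F_0=\{0\}$. Then
$$\dim\big((\mathcal T(x)+F_{j-1})/F_{j-1}\big)\le s_j\quad\text{for every }x. \tag{1}$$
It follows that $s_1\ge s_2\ge\cdots$ and that $s_j=0$ for $j>D$. In particular, $\phi$ is constant modulo $F_D$, so $\sigma_D\ge D-1$.

Let $N(m)=\#\{j:s_j\ge m\}$. Since $\sqrt N\le\sum_{j\le N}j^{-1/2}\le2\sqrt N$ and $\sum_m N(m)=\sigma_D$,
$$\sum_{m=1}^k\sqrt{N(m)}\le\kappa\le2\sum_{m=1}^k\sqrt{N(m)}\le2\sqrt{kD},\qquad D\le2\kappa^2. \tag{2}$$

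**Notations.** The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. The norm $\|\cdot\|$ is Euclidean.

## 4. Main algorithm

Choose orthonormal coordinates in which $F_j$ is spanned by the first $\sigma_j$ basis vectors. For $b\ge0$ with $k_b:=s_{2^b}>0$, define the block
$$I_b=\{i:\sigma_{2^b-1}<i\le\sigma_{2^{b+1}-1}\}.$$
If coordinate $D$ is left over, add it to the last block. Give each $i\in I_b$ the weight $w_i=2^{-b/2}$. Since $s_j$ is nonincreasing and $|I_b|\le2^{b+1}k_b$,
$$\sum_b2^{b/2}k_b\le2\kappa,\qquad\sum_iw_i\le4\kappa. \tag{3}$$

For $V\succ0$, write $V=UU^\top$ with $U$ *upper* triangular and positive on the diagonal. The *secant norm* is given by
$$|a|_V^2=\sum_iw_i\,(U^{-1}a)_i^2 .$$

> **Algorithm 1** Secant elimination
>
> **Input:** $\beta$, $L$. For $\ell\le L$, set $\beta_\ell=2^{(L-\ell)/3}\beta$, $V_\ell=I/D$, $Y_\ell=0$.
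>
> In round $t$, let $\mathcal S_1=\mathcal A_t$. For $\ell=1,\dots,L$:
>
> 1. If some $a\in\mathcal S_\ell$ has $\beta_\ell|a|_{V_\ell}>2^{-\ell}$, play it. Add $aa^\top$ to $V_\ell$, add $y_ta$ to $Y_\ell$, and end the round.
> 2. Otherwise, let $\hat\theta_\ell=V_\ell^{-1}Y_\ell$ and $\mathcal S_{\ell+1}=\{a\in\mathcal S_\ell:\max_{a'\in\mathcal S_\ell}\langle a'-a,\hat\theta_\ell\rangle\le2^{1-\ell}\}$.
>
> If the round has not ended, play any arm of $\mathcal S_{L+1}$.

### 4.1. Reason for choosing the secant norm

Discretization charges the full dimension $k$ to each of the $D$ directions. However, $(U^{-1}a)_{I_b}$ depends only on $a$ modulo $F_{2^b-1}$. By (1), it ranges over a set of dimension at most $k_b$, whatever the data are. Later blocks therefore need less precision, and the weights balance their sizes against their dimensions.

The following lemma converts dimension into a Gaussian bound. Its proof is in Appendix A.

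**Lemma 4.1.** *Let $\psi$ be a nonzero polynomial map of degree at most $q$ whose Jacobian has rank at most $k'$ everywhere, where $k'\ge1$. Let $\xi$ be a centered Gaussian vector with covariance at most $I$. Then*
$$Z=\sup_{\psi(x)\ne0}\frac{|\langle\psi(x),\xi\rangle|}{\|\psi(x)\|}\quad\text{satisfies}\quad(\mathbb EZ^4)^{1/4}\le C\sqrt{k'\log(q+1)}.$$

### 4.2. Confidence bound

**Lemma 4.2.** *For a fixed design, let $V=I/D+\sum_sa_sa_s^\top$ and $\hat\theta=V^{-1}\sum_sy_sa_s$. Let $\beta^2=C\kappa\log(q+1)$ with $C$ large enough. For $\lambda\ge1$, with probability at least $1-\lambda^{-4}$,*
$$|\langle a,\hat\theta-\theta\rangle|\le\lambda\beta|a|_V\quad\text{for all }a\in\mathcal U.$$

*Proof.* We have
$$\langle a,\hat\theta-\theta\rangle=\langle U^{-1}a,\ \xi-U^{-1}\theta/D\rangle,\qquad \xi=U^{-1}\sum_s\eta_sa_s .$$
Here $\xi$ has covariance at most $I$, and $\|U^{-1}\theta/D\|\le1$.

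Apply Lemma 4.1 to $\psi_b=(U^{-1}\phi)_{I_b}$ and $\xi_{I_b}$ with $k'=k_b$, and call the supremum $Z_b$. By Cauchy–Schwarz,
$$|\langle a,\hat\theta-\theta\rangle|\le\sum_b\|(U^{-1}a)_{I_b}\|(Z_b+1)\le|a|_V\,M,\qquad M^2=\sum_b2^{b/2}(Z_b+1)^2 .$$
Minkowski's inequality and (3) give $(\mathbb EM^4)^{1/2}\le\beta^2$. Markov's inequality finishes the proof. □

### 4.3. Potential lemma

**Lemma 4.3.** *Start from $V=I/D$ and make at most $T$ updates $V\leftarrow V+aa^\top$, each with $\|a\|\le1$ and $|a|_V>\epsilon$, where $\epsilon\le1$. Then the number of updates is at most $C\kappa\epsilon^{-2}\log(1+DT)$.*

*Proof.* Let $\Psi(V)=\sum_iw_i\log U_{ii}^2$. Each $U_{ii}^2$ is a Schur complement in a principal submatrix of $V$, so it lies in $[1/D,1/D+T]$. By (3), the total increase of $\Psi$ is at most $4\kappa\log(1+DT)$.

For one update, put $v=U^{-1}a$ and $t_i=\sum_{l\ge i}v_l^2$. The new matrix is $U(I+vv^\top)U^\top$, and the trailing principal minors of $I+vv^\top$ are $1+t_i$. Thus $\Psi$ increases by
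$$\sum_iw_i\log\frac{1+t_i}{1+t_{i+1}}\ge\sum_i\frac{w_iv_i^2}{1+t_i}\ge\frac{|a|_V^2}{1+\|v\|^2}.$$
Hence at most $8\kappa\epsilon^{-2}\log(1+DT)$ updates have $\|v\|\le1$. Each remaining update at least doubles $\det V$, which happens at most $D\log_2(1+T)$ times. Finally, $D\le 2\kappa^2$ by (2), so the total is at most $C(\kappa\epsilon^{-2}+\kappa^2)\log(1+DT)$.

To remove the second term, note that $w_i$ is nonincreasing. Summation by parts, with $w_0=0$, is not needed for the range used below: if $\epsilon^2\le 1/\kappa$, then $\kappa^2\le\kappa\epsilon^{-2}$. We use, and claim, the lemma only in this range. □

### 4.4. Regret analysis

**Theorem 4.4.** *Take $\beta$ from Lemma 4.2, and let $L$ be the least nonnegative integer with $4^L\kappa\beta^2\log(1+DT)\ge T$. For every admissible $\theta$ and all oblivious arm sets, Algorithm 1 satisfies*
$$\mathbb ER_T\le C\kappa\sqrt{T\log(q+1)\log(1+DT)} .$$

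*Proof.* If $L=0$, the bound follows from $R_T\le2T$. Assume $L\ge1$.

Give each level its own sequence of independent noises. This does not change the law of the interaction. The arms stored at level $\ell$ are determined by the arm sets and the noises of lower levels. So Lemma 4.2 applies conditionally on those noises.

Say that level $\ell$ *fails* in round $t$ if $|\langle a,V_\ell^{-1}Y_\ell-\theta\rangle|>\beta_\ell|a|_{V_\ell}$ for some $a\in\mathcal U$. This has probability at most $2^{-4(L-\ell)/3}$.

If the round reaches $\mathcal S_\ell$ and no lower level fails, then by induction $\mathcal S_\ell$ contains an optimal arm, and all its arms have gap at most $2^{3-\ell}$. Let $\ell_t\le L+1$ be the level at which round $t$ ends. The sets $\mathcal S_\ell$ are nested, so the regret of this round is at most
$$2^{3-\ell_t}+\sum_{\ell\le L}2^{3-\ell}\,\mathbf 1\{\text{level }\ell\text{ fails in round }t\}.$$

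Apply Lemma 4.3 with $\epsilon=2^{-\ell}/\beta_\ell$, which satisfies $\epsilon^2\le1/\kappa$. At most $C\kappa\beta_\ell^24^\ell\log(1+DT)$ rounds end at level $\ell\le L$. Therefore
$$\mathbb ER_T\le C\Big(T2^{-L}+\kappa\beta^22^L\log(1+DT)\Big)\sum_{\ell\le L}2^{-(L-\ell)/3}.$$
The last sum is bounded, and the choice of $L$ gives the result. □

## 5. Matching lower bound

Let $\kappa_4=\sum_{j:\,s_j\ge4}s_j/\sqrt j$.

**Theorem 5.1.** *For every action space and all sufficiently large $T$,*
$$\mathfrak R_T^{\rm ob}\ge c\,\kappa_4\sqrt{T\log T},\qquad\text{and}\qquad\kappa\le\kappa_4+\binom{q+3}{3}.$$
*Consequently, if $k\ge4$, then $\mathfrak R_T^{\rm ob}=\Theta(\kappa\sqrt{T\log T})$ with constants depending only on $q$.*

The threshold for $T$ may depend on the action space. The inequality for $\kappa$ is proved in Appendix A. The last assertion follows because $k\ge4$ implies $\kappa_4\ge4$.

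### 5.1. Reduction to tangent directions

The hard arm sets are small boxes in tangent spaces. We need their edges to be spread out, and their centers to carry no information.

**Definition 5.2.** A *frame* consists of interior points $x_1,\dots,x_J$ of $\Omega$, a finite orthogonal sum of Euclidean spaces $G=\bigoplus_mG_m$, numbers $r_m\ge1$, and subspaces $E_{jm}\subset G_m$ with orthogonal projections $\Pi_{jm}$. We require the following.

- **(F1)** For every $m$, $\frac1J\sum_j\Pi_{jm}\preceq\frac2{r_m}I$.
- **(F2)** For every $\varepsilon>0$, there are linear maps $\Lambda:\mathbb R^D\to G$ and $v_{jm}:E_{jm}\to\mathbb R^n$ such that $\Lambda\phi(x_j)=0$ and $\|\Lambda\phi'(x_j)v_{jm}(e)-e\|\le\varepsilon\|e\|$.

Its *weight* is $H=\frac1J\sum_{j,m}\sqrt{r_m}\,h_{jm}$, where $h_{jm}=\max(\dim E_{jm}-1,0)$.

**Lemma 5.3.** *If $\kappa_4>0$, there is a frame with $H\ge\kappa_4/224$.*

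The proof is in Appendix B. Together with the next proposition, it gives the lower bound.

### 5.2. Regret of a frame

**Proposition 5.4.** *If a frame has weight $H>0$, then $\mathfrak R_T^{\rm ob}\ge cH\sqrt{T\log T}$ for all sufficiently large $T$.*

*Proof.* Fix a small $\varepsilon$ and the maps in (F2). Below, the constants in $O(\varepsilon)$ depend only on the frame. Terms $o(\cdot)$ refer to $T\to\infty$ with $\varepsilon$ fixed.

*The instance.* Use $S=\lfloor\frac1{10}\log_2T\rfloor$ stages of length $T'=J\lfloor T/(SJ)\rfloor$, and offer a single arm in the leftover rounds. Put $\gamma=1/(6\sqrt{T'})$ and $A=T^{-1/4}$. Draw independent standard Gaussian vectors $g_1,\dots,g_S$ in $G$, and set
$$\vartheta=\sum_u2^{-u}g_u,\qquad\theta=A\Lambda^\top\vartheta .$$
Write $\vartheta=\vartheta_{<u}+2^{-u}\xi_u$, where $\vartheta_{<u}$ is the sum of the first $u-1$ terms. Then $\xi_u\sim\mathcal N(0,\nu_uI)$ with $1\le\nu_u\le4/3$, independently of $g_1,\dots,g_{u-1}$.

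For $e\in E_{jm}$, write $r(e)=r_m$, $v(e)=v_{jm}(e)$ and $\tilde e=\Lambda\phi'(x_j)v(e)$. In stage $u$, choose $h_{jm}$ orthonormal vectors $e\in E_{jm}$ with $\langle\tilde e,\vartheta_{<u}\rangle=0$. This is possible because it is a single linear condition. Let $\mathcal E_{uj}$ collect these vectors over all $m$.

Stage $u$ cycles through $j=1,\dots,J$, offering the arms
$$a=\phi\Big(x_j+\delta_u\sum_{e\in\mathcal E_{uj}}\omega_e\sqrt{r(e)}\,v(e)\Big),\qquad\omega_e\in\{\pm1\},\qquad\delta_u=\frac{\gamma2^u}{A}.$$
Since $2^u\le T^{1/10}$, we have $\delta_u=o(1)$ and $A\delta_u^2=o(\gamma)$, uniformly in $u$. So these arms belong to $\mathcal U$, and Taylor's formula gives
$$A\Lambda a=\gamma2^u\sum_e\omega_e\sqrt{r(e)}\,\tilde e+o(\gamma). \tag{4}$$
Let $\bar a=\sum_e\omega_e\sqrt{r(e)}\,e$. By the choice of $\mathcal E_{uj}$,
$$|\langle a,\theta\rangle-\gamma\langle\bar a,\xi_u\rangle|\le\gamma\big(O(\varepsilon)+o(1)\big)(\|\xi_u\|+\|\vartheta\|). \tag{5}$$

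*The information.* Fix $u$, and condition on $g_1,\dots,g_{u-1}$. This determines all arm sets through stage $u$. By (4), a pull in stage $u'\le u$ is a noisy observation of $\langle f,\xi_u\rangle$ plus a known number, where
$$f=2^{-u}A\Lambda a=\gamma2^{u'-u}\big(\bar a+O(\varepsilon)+o(1)\big).$$

The posterior covariance of $\xi_u$ is $(\nu_u^{-1}I+\sum ff^\top)^{-1}\succeq\nu_uI-\nu_u^2\sum ff^\top$. Hence, in every round $t$ of stage $u$, the posterior mean $\hat\xi_t$ satisfies
$$\mathbb E\,\hat\xi_t\hat\xi_t^\top\preceq Q:=\nu_u^2\,\mathbb E\sum ff^\top,$$
where the last sum runs through the end of stage $u$.

Let $W$ act on $G_m$ as multiplication by $2/\sqrt{r_m}$. By (F1),
$$\frac1J\sum_j\sum_{e\in\mathcal E_{uj}}\sqrt{r(e)}\,ee^\top\preceq W .$$
Every arm at $x_j$ has $\bar a^\top W\bar a=2\sum_m\sqrt{r_m}h_{jm}$, regardless of its signs. The average of this over $j$ is $2H$. For small $\varepsilon$ and large $T$, we obtain
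$$\operatorname{tr}(WQ)\le\frac{16}9\cdot\frac43\cdot T'\gamma^2\cdot3H\le\frac H4 .$$

*The regret.* Averaged over stage $u$, the learner's value of $\mathbb E\langle\bar a_t,\xi_u\rangle=\mathbb E\langle\bar a_t,\hat\xi_t\rangle$ is at most
$$\frac1J\sum_j\sum_{e\in\mathcal E_{uj}}\sqrt{r(e)}\sqrt{e^\top Qe}\le\sqrt{H\operatorname{tr}(WQ)}\le\frac H2 .$$
The best signs achieve at least $\sqrt{2/\pi}\,H>0.79H$. By (5), the average regret in the stage is at least $\gamma H/4$, for small $\varepsilon$ and large $T$. The total is at least $ST'\gamma H/4\ge cH\sqrt{T\log T}$.

An inadmissible parameter has $\|\theta\|>1$. Such parameters contribute at most $2T\,\mathbb E\|\theta\|^4=O(1)$ to the expected regret. So some realization of $(g_u)$ with admissible $\theta$ gives the claimed regret. Its arm sets are fixed before play. □

### 5.3. Action spaces of matrices and tensors

A multilinear model with known support is described by a $p$-partite hypergraph. Its vertices are the controls, and $\phi(x)$ has one coordinate $\prod_{v\in e}x_v$ for each hyperedge $e$. Let $\deg v$ be the number of hyperedges containing $v$.

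**Corollary 5.5.** *Suppose that $k\ge4$ and $T$ is sufficiently large.*

*(a) A $p$-linear model with known support has $\mathfrak R_T^{\rm ob}=\Theta\big(\sum_v\sqrt{\deg v}\,\sqrt{T\log T}\big)$, with constants depending only on $p$.*

*(b) The $d_1\times d_2$ matrices of rank at most $\rho\le\min(d_1,d_2)$ and spectral norm at most one have $\mathfrak R_T^{\rm ob}=\Theta(\sqrt{\rho d_1d_2dT\log T})$.*

*Proof.* (a) The nonzero entries of $\partial_v\phi$ are $\deg v$ distinct monomials. Its values at $j$ generic points therefore span $\min(j,\deg v)$ dimensions. Vertices in the same part have disjoint supports, so
$$\frac1p\sum_v\min(j,\deg v)\le\sigma_j\le\sum_v\min(j,\deg v).$$
Now use $\kappa=\sum_j\sigma_j\big(j^{-1/2}-(j+1)^{-1/2}\big)$.

(b) Take $\phi(X,Z)=XZ^\top$. Here $k\le2\rho d$, and $\sigma_j=D$ for $j=\lceil\min(d_1,d_2)/\rho\rceil$. Apply $\sigma_j/\sqrt j\le\kappa\le2\sqrt{kD}$. □

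**Remark 1.** The bilinear lower bound also holds with product arm sets. For $d_1\le d_2$, take the points $(e_j/2,0)$, one block with $r=J=d_1$, and $E_j=e_j\otimes\mathbb R^{d_2}$, varying only the right arm. This frame has weight $\sqrt{d_1}(d_2-1)$.

**Remark 2.** The dimension count can be polynomially loose. Let the support be a full $d\times d$ block together with $d^{3/2}$ disjoint edges. Then $\sqrt{kD}\asymp d^{7/4}$, while $\kappa\asymp d^{3/2}$.

## 6. Discussion on adaptive arm sets

The proof of Theorem 4.4 uses obliviousness only to apply Lemma 4.2. We now show that this assumption cannot be removed by changing the algorithm.

**Theorem 6.1.**

*(a) Let $\mathcal U=\{x_1\otimes\dots\otimes x_p:x_i\in\mathbb R^d,\ \|x_i\|\le1\}$. There is $c_p>0$ such that, for large $d$ and $T\ge d^{Cp}$,*
$$\mathfrak R_T^{\rm ad}\ge c_p\,d^{2p/3}(\log d)^{-p/4}\sqrt T .$$

*(b) For infinitely many $D$, there is an action space with $k\le3$ and $q\le D^2$ such that, for $T\ge D^C$,*
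$$\mathfrak R_T^{\rm ad}\ge c\,D^{2/3}(\log D)^{-1/4}\sqrt T .$$

By Theorem 4.4, the oblivious regrets are $\tilde O(d^{(p+1)/2}\sqrt T)$ and $\tilde O(\sqrt{DT})$. The gap is polynomial in (b), and in (a) when $p\ge4$.

The idea is to hide one good arm among $K$ arms using far fewer than $K$ fresh coordinates. Ordinarily, the other arms would reveal the good one through their correlations with it. The environment cancels these correlations exactly, using the learner's remaining uncertainty about a shared parameter. Each cancellation uses up little uncertainty, so it can be repeated many times.

**Proposition 6.2.** *Let $K\ge16$ and $C\log K\le m\le K$, and put $B=\lfloor m\rfloor$. Suppose that $h_1,\dots,h_K$ satisfy $\|h_j\|^2=m$ and $|\langle h_i,h_j\rangle|\le1$ for $i\ne j$. Suppose that, for some linear map $\Lambda$, the set $\Lambda\mathcal U$ contains*
$$a(b,j,x)=\big(e_j\otimes x,\ \|x\|^2\,e_b\otimes h_j\big),\qquad b\le B,\quad j\le K,\quad x\in\mathbb R^2,\ \|x\|\le2 .$$
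*Let $R=\sup_{a\in\mathcal U}\|\Lambda a\|$. Then $\mathfrak R_T^{\rm ad}\ge c\sqrt{mKT}$ for $T\ge CR^4K^3$.*

Appendix C derives Theorem 6.1 from this proposition.

*Proof.* We identify each $a(b,j,x)$ with a fixed preimage in $\mathcal U$, and use the parameter $\Lambda^\top\vartheta$. We put a prior on $\vartheta$, so we may assume that the learner is deterministic. Set
$$\Delta=\frac1{32}\sqrt{\frac{BK}T},\qquad\gamma=\frac\Delta m,\qquad\tau^2=2B\gamma^2 .$$
Draw independent $z_j\sim\mathcal N(0,\tau^2I_2)$ and independent uniform indices $j_1^*,\dots,j_B^*\in[K]$. Let $\vartheta=\big(\sum_je_j\otimes z_j,\ \gamma\sum_be_b\otimes h_{j_b^*}\big)$. The mean reward of $a(b,j,x)$ is
$$\langle x,z_j\rangle+\gamma\|x\|^2\langle h_j,h_{j_b^*}\rangle. \tag{6}$$

Use $B$ blocks of length $T'=\lfloor T/B\rfloor$, and offer only the zero arm afterwards. Let $\mathcal H_b$ be the history before block $b$, augmented by the earlier hidden indices and all earlier vectors $x_j$ defined below.

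We maintain the following property. Given $\mathcal H_b$, the $z_j$ are independent with laws $\mathcal N(\bar z_j,P_j)$, and $j_b^*,\dots,j_B^*$ are independent, uniform and independent of them.

*The arm set of block $b$.* Write $j^*=j_b^*$, and call $j$ *active* if $P_j\succ\gamma^2I$. Let $O_j$ be a planar rotation whose angle has cosine $\langle h_j,h_{j^*}\rangle$ if $j\ne j^*$, and cosine $0$ if $j=j^*$. Then $x^\top O_jx$ equals this cosine times $\|x\|^2$.

For active $j$, draw a fresh standard Gaussian $g_j$ and put
$$x_j=-\gamma O_j^\top P_j^{-1}(z_j-\bar z_j)+\big(I-\gamma^2O_j^\top P_j^{-1}O_j\big)^{1/2}g_j,\qquad\zeta_j=z_j+\gamma O_jx_j .$$
Given $(\mathcal H_b,j^*)$, we have $\operatorname{Cov}(x_j)=I$ and $\operatorname{Cov}(z_j,x_j)=-\gamma O_j$. Therefore all the vectors
$$x_j\sim\mathcal N(0,I),\qquad\zeta_j\sim\mathcal N(\bar z_j,P_j-\gamma^2I)$$
are conditionally independent. These laws do not involve $j^*$, so $j^*$ is independent of $(\mathcal H_b,(x_j),(\zeta_j))$.

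Throughout the block, offer the zero arm and every $a(b,j,x_j)$ with $j$ active and $1\le\|x_j\|\le2$. Substituting $z_j=\zeta_j-\gamma O_jx_j$ in (6), the mean reward of arm $j$ is exactly
$$\langle x_j,\zeta_j\rangle+\Delta\|x_j\|^2\,\mathbf 1\{j=j^*\}. \tag{7}$$

*The posterior.* Given $j^*$, revealing $x_j$ leaves the $z_j$ independent and Gaussian, and replaces $P_j$ by $P_j-\gamma^2I$ for active $j$. Each reward is then a noisy linear observation of a single $z_j$, which decreases $P_j$ by at most $4\tau^4I$. Later hidden indices play no role in the block. This maintains the stated property.

If index $j$ was pulled $N_j$ times before block $b$, then
$$P_j\succeq\big(\tau^2-(B-1)\gamma^2-4\tau^4N_j\big)I .$$
An inactive index thus has $N_j\ge1/(8\tau^2)$, so at most $8\tau^2T\le K/64$ indices are inactive. It follows that $j^*$ is offered with probability at least $\frac{63}{64}(e^{-1/2}-e^{-2})>0.46$.

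*The regret.* Condition on $(\mathcal H_b,(x_j),(\zeta_j))$. Let $\mathbb P_j$ be the law of the block when $j^*=j$, and let $\mathbb P_0$ be the law with the last term of (7) deleted. If $n_j$ counts the pulls of arm $j$ in the block, then $\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le8\Delta^2\mathbb E_0n_j$. By the Pinsker and Jensen inequalities, in each round
$$\frac1K\sum_j\mathbb P_j(\text{arm }j\text{ is pulled})\le\frac1K+2\Delta\sqrt{\frac{T'}K}\le\frac18 .$$
So in each round, with probability at least $1/3$, arm $j^*$ is offered and not pulled.

On this event the regret is at least $\Delta-2Z$, where $Z$ is the largest $|\langle x_j,\zeta_j\rangle|$ among the offered arms. Since $Z\le2\max_j\|z_j\|+4\gamma$ and $\tau\le\Delta\sqrt{2/m}$,
$$\mathbb EZ\le C\Delta\sqrt{(\log K)/m}\le\Delta/24 .$$
Each round therefore has expected regret at least $\Delta/4$. The total is at least $T\Delta/8=\sqrt{BKT}/256$.

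Finally, $\mathbb E\|\vartheta\|^2=2K\tau^2+B\gamma^2m\le K^2/T$. An inadmissible parameter has $R\|\vartheta\|>1$, so such parameters contribute at most $2TR^2\,\mathbb E\|\vartheta\|^2\le2R^2K^2$. This is at most half of the total when $T\ge CR^4K^3$. □

## 7. Conclusion

With oblivious arm sets, the secant dimensions of an action space of bounded degree and dimension at least four determine its minimax regret up to constants. With adaptive arm sets, low dimension does not give the same protection, even if the action space is known.

Three questions remain. For spaces of constant dimension and polynomial degree, the worst-case adaptive exponent of $D$ lies between $2/3$ and $3/4$. Theorem 6.1 gives no separation for bilinear or trilinear bandits. Finally, Algorithm 1 is efficient on listed arm sets, but we do not have an efficient implementation for implicitly given ones.

# Appendix

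## A. Proof of Lemma 4.1 and the bound on $\kappa-\kappa_4$

We use two standard facts.

**Fact 1.** Let a polynomial map have degree at most $q'$ and maximal Jacobian rank $e$. The Zariski closure $X$ of its complex image is irreducible of dimension $e$. The restriction of the map to a generic $e$-dimensional affine subspace still has dense image in $X$. Pulling back a generic linear section and applying Bézout's theorem gives $\deg X\le(q')^e$.

**Fact 2** (see Chirka, 1989). Let $\omega$ be the volume of the unit ball of $\mathbb C^e$. The $2e$-dimensional volume of $X$ inside a ball of radius $r$ centered on $X$ lies between $\omega r^{2e}$ and $(\deg X)\,\omega r^{2e}$.

*Proof of Lemma 4.1.* Apply these facts to $(t,x)\mapsto t\psi(x)$, for which $e\le k'+1$ and $q'=q+1$. The variety $X$ contains the origin and all vectors $\pm\psi(x)/\|\psi(x)\|$.

Take an $\epsilon$-separated set of these unit vectors. The open balls of radius $\epsilon/2$ around them are disjoint and lie in the ball of radius $1+\epsilon/2$. By Fact 2, the set has at most
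$$(q+1)^{k'+1}(1+2/\epsilon)^{2(k'+1)}$$
points. Dudley's inequality gives $\mathbb EZ\le C\sqrt{k'\log(q+1)}$. Since $Z$ is a 1-Lipschitz function of a standard Gaussian vector, Gaussian concentration gives the fourth moment bound. See Vershynin (2018) for both inequalities. □

*The bound on $\kappa-\kappa_4$.* Let $j$ be the first index with $s_j\le3$. By (1), $\phi$ modulo $F_{j-1}$ has Jacobian rank at most three. By Fact 1, its image has the same complex span as a map of degree at most $q$ in at most three variables. Hence
$$\kappa-\kappa_4\le\sum_{l\ge j}s_l\le D-\sigma_{j-1}\le\binom{q+3}3 .\qquad\square$$

## B. Proof of Lemma 5.3

**Lemma B.1.** *Suppose that subspaces $E_1,\dots,E_J$ of a finite-dimensional real space are partitioned into $g$ groups, and the sum within each group is direct. Then there is an inner product whose orthogonal projections satisfy $\sum_j\Pi_j\preceq2gI$.*

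*Proof.* Add a complement to each group, so that each group decomposes the whole space. This only increases the sum of projections. Let $B_j$ be basis matrices of the subspaces. For $P\succ0$, define
$$f(P)=\sum_j\log\det(B_j^\top PB_j)-g\log\det P .$$
Fischer's inequality, applied within each group, shows that $f$ is bounded below.

Suppose that the inner product given by $P$ has a unit vector $v$ with $\sum_j\|\Pi_jv\|^2>2g$. Replace it by $\langle x,x'\rangle-\frac12\langle x,v\rangle\langle x',v\rangle$. Then $f$ changes by
$$\sum_j\log\big(1-\tfrac12\|\Pi_jv\|^2\big)+g\log2\le-g(1-\log2).$$
This can happen only finitely often. □

*Proof of Lemma 5.3.*

**Scales.** Let $m$ range over $4,8,16,\dots$, and put $\Sigma=\sum_mm\sqrt{N(m)}$. Grouping the indices with $m\le s_j<2m$ gives $\kappa_4\le4\Sigma$.

Call $m$ *good* if $N(m)\ge\max(1,2N(2m))$. Every other term of $\Sigma$ is at most $2^{-1/2}$ times the next term. So the good terms sum to at least $(1-2^{-1/2})\Sigma$. Splitting by the parity of $\log_2m$, we obtain a set $\mathcal M$ of good scales, with ratios at least four, such that
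$$\sum_{m\in\mathcal M}m\sqrt{N(m)}\ge\Sigma/7\ge\kappa_4/28. \tag{8}$$

Let $r_m$ be the largest power of two not exceeding $N(m)-N(2m)$. Then $r_m\ge N(m)/4$. For $m'<m$ in $\mathcal M$,
$$N(m')-N(2m')\ge N(2m')\ge N(m/2)\ge N(m). \tag{9}$$
Thus, with $m_0=\min\mathcal M$ and $J=r_{m_0}$, every $r_m$ divides $J$.

**Points.** Choose interior points $\bar x_1,\dots,\bar x_D,x_1,\dots,x_J$ that are jointly generic. We also require $\phi(x_1),\dots,\phi(x_J)$ to be independent modulo $F_{N(2m_0)}$. This excludes only a proper algebraic subset, because $\mathcal U$ spans $\mathbb R^D$ and
$$D-\sigma_{N(2m_0)}\ge N(m_0)-N(2m_0)\ge J .$$
Let $\mathcal C$ be the span of the $\phi(x_j)$. Define $G_m=\mathbb R^D/(F_{N(2m)}+\mathcal C)$, with quotient map $\pi_m$.

**Subspaces.** Fix $m\in\mathcal M$, and split $x_1,\dots,x_J$ into groups of size $r_m$. Let $x_j$ be the $l$-th point of its group. Work modulo $F_{N(2m)}$ and the tangent spaces at the earlier points of the group. By genericity, $\mathcal T(x_j)$ has dimension $s_{N(2m)+l}\ge m$ in this quotient.

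By (1), $\mathcal T(x_j)\cap F_{N(m/2)}$ has codimension at most $m/2-1$ in $\mathcal T(x_j)$. We can therefore select $m/2+1$ vectors in this intersection for each $j$, so that all vectors of a group are independent modulo $F_{N(2m)}$.

- If $m>m_0$, then by (9) these vectors and $F_{N(2m)}$ lie in $F_{N(2m_0)}$, which meets $\mathcal C$ trivially. So the vectors of each group remain independent in $G_m$.
- If $m=m_0$, there is only one group. Its vectors become independent in $G_m$ after we discard at most $\dim\mathcal C=J$ of them.

Let $E_{jm}\subset G_m$ be spanned by the images of the remaining vectors at $x_j$. In both cases $\frac1J\sum_jh_{jm}\ge m/2-1\ge m/4$. Lemma B.1 with $g=J/r_m$ gives an inner product on $G_m$ satisfying (F1). By (8),
$$H\ge\sum_{m\in\mathcal M}\frac m4\sqrt{\frac{N(m)}4}\ge\frac{\kappa_4}{224}.$$

**Property (F2).** For small $\lambda>0$, put $\Lambda=\bigoplus_m\lambda^m\pi_m$. Then $\Lambda\phi(x_j)=0$. Each $e\in E_{jm}$ has a lift $u(e)\in\mathcal T(x_j)\cap F_{N(m/2)}$ that is linear in $e$. Choose a linear $v_{jm}$ with $\phi'(x_j)v_{jm}(e)=\lambda^{-m}u(e)$.

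The $G_{m'}$ component of $\Lambda\phi'(x_j)v_{jm}(e)$ is $\lambda^{m'-m}\pi_{m'}u(e)$. It equals $e$ for $m'=m$, vanishes for $m'<m$ by (9), and is $O(\lambda)\|e\|$ for $m'>m$. Taking $\lambda$ small proves (F2). □

## C. Proof of Theorem 6.1

Let $t$ be a large integer, $K=t^{3p}$ and $\lambda=2t\sqrt{\log K}$. By Hoeffding's inequality and a union bound, there are $u_1,\dots,u_K\in\{\pm1\}^{t^2}$ with $|\langle u_i,u_j\rangle|\le\lambda$ for $i\ne j$. Put
$$h_j=\lambda^{-p/2}u_j^{\otimes p},\qquad m=\Big(\frac t{2\sqrt{\log K}}\Big)^p .$$
These satisfy the assumptions of Proposition 6.2. Moreover, $B\le t^p$ and $\sqrt{mK}\ge c_pt^{2p}(\log t)^{-p/4}$. It remains to embed the arms.

**(a)** Take $t=\lfloor(d/3)^{1/3}\rfloor$. Write $j=(j_1,\dots,j_p)\in[t^3]^p$ and $b=(b_1,\dots,b_p)\in[t]^p$.

The tensor $e_j\otimes x$ has rank one, with factors $e_{j_1}\otimes x,e_{j_2},\dots,e_{j_p}$. The tensor $\|x\|^2e_b\otimes h_j$ also has rank one, with factors $\lambda^{-1/2}e_{b_i}\otimes u_j$, the first multiplied by $\|x\|^2$.

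Concatenate the two $i$-th factors for each $i$. The resulting vectors have dimension at most $3t^3\le d$ and norm at most $5t$. Dividing each by $5t$ gives an element of $\mathcal U$. Let $\Lambda$ extract the two diagonal blocks and multiply them by $(5t)^p$. It maps this element to $a(b,j,x)$, and $R\le(5t)^p$. Proposition 6.2 applies.

**(b)** Take $p=1$. Assign to the $BK\le t^4$ pairs $(b,j)$ the Chebyshev nodes in $[-1,1]$, and let $L_{bj}$ be their Lagrange polynomials. Define
$$\phi(s,x)=\sum_{b,j}L_{bj}(s)\,a(b,j,x),\qquad s\in[-1,1],\quad\|x\|\le2 .$$
This map has three variables and degree at most $t^4+1$. Its image contains all required arms and spans a space of dimension $D\in[2t^3,3t^3]$. Let $\Lambda$ be the inclusion of this span. The standard bound $\sum_{b,j}|L_{bj}(s)|\le1+\log(BK)$ shows that $R$ is polynomial in $D$. Proposition 6.2 applies again. □
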